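# Multi-label Multiple Kernel Learning by Superposing Classes: A Tight Cube-Root Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-label multiple kernel learning (ML-MKL), $m$ classes share one combination of kernels. Bucak, Jin and Jain asked for a way to learn this combination at a cost sublinear in $m$. We answer the question when cost is measured in kernel–vector products. Let $V$ bound the optimal objective of the worst class, which is of the order of its inverse squared margin, and let $\varepsilon V$ be the required accuracy. For any fixed number $s\ge2$ of base kernels and $m\ge V/\varepsilon^2$, we prove that

$$\widetilde\Theta\big(m^{1/3}(V/\varepsilon^2)^{2/3}\big)$$

products are necessary and sufficient. The same number of products also trains all $m$ SVMs. For smaller $m$, nearly one product per class is necessary. The algorithm evaluates all classifiers at once through random superpositions, inside a recursive proximal method that seldom needs an accurate evaluation. The lower bound holds for all randomized adaptive algorithms.

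## 1 Introduction

Object recognition often combines several kernels, one for each image representation, and may involve thousands of classes. Multiple kernel learning chooses the combination from data [2, 3]. When the classes share a combination, standard methods solve one SVM per class in every iteration [4].

Bucak, Jin and Jain [1] proposed to optimize the worst class and to sample one SVM per iteration. They stated a rate of $O(m^{1/3}\sqrt{(\ln m)/T})$ after $T$ iterations. However, their Corollary 1 sets a mixing probability to $m^{2/3}$. With any value at most one, their Theorem 1 gives no better than order $m\sqrt{(\ln m)/T}$. Later work determined the dependence on $m$ for minimizing a maximum of convex functions queried one at a time, and it is linear [5, 6]. This suggests letting one operation serve many classes.

The natural operation is the kernel–vector product. It is the basic step of first-order SVM solvers, and it is how one accesses a kernel given as an operator. For one hard-margin SVM, $\widetilde O(\epsilon^{-2/3})$ products with the data matrix give the margin to within $\epsilon$ [7], which is optimal for deterministic methods [8]. Applying such a method to each class is again linear in $m$. With explicit features, random projection is an alternative [9], but a kernel operator does not supply features. We know of no earlier bound for kernel operators that is sublinear in $m$ and polylogarithmic in the number of instances.

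We prove matching upper and lower bounds. The exponent $1/3$ turns out to be correct for this cost measure, and the dependence on margin and accuracy is also tight.

The algorithm draws on several known ideas. Its evaluation step is related to stochastic diagonal estimation [10] and the square-root trick [11, §17.2]. It uses preconditioned Gaussian sampling [12] with a Nyström preconditioner [13, 14]. The solver uses entropy smoothing [15] and accelerated proximal steps [16], nested as in recursive preconditioning [17]. Sketches at several precisions also appear in [6].

The lower bound uses Gaussian conditioning and truncated likelihood ratios, as in [18]. The usual reduction to block Krylov methods [19, 20] replaces $T$ queries by about $T^2$ vectors, which loses too much here. We use a potential-theoretic bound on a determinant of degree $O(T)$ instead.

Section 2 gives the algorithm and its analysis, Section 3 gives the lower bound, and Section 4 concludes. All proofs are in the supplement that follows.

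## 2 ML-MKL with Kernel–Vector Products

There are $n$ instances, known label vectors $y^1,\dots,y^m\in\{\pm1\}^n$, and positive semidefinite matrices $K^1,\dots,K^s$ with diagonal entries at most one. For $p$ in the simplex $\mathcal P$, let $K(p)=\sum_a p^aK^a$. For $C\in(0,\infty]$, define

$$L_k(p,\alpha)=\mathbf 1^\top\alpha-\tfrac12(\alpha\circ y^k)^\top K(p)(\alpha\circ y^k),\qquad A_k(p)=\sup_{\alpha\in[0,C]^n}L_k(p,\alpha).$$

The problem of [1] is $\mathrm{OPT}=\min_{p}\max_kA_k(p)$. Given $V\ge\max(1,\mathrm{OPT})$ and $\varepsilon\in(0,1]$, we seek $\widehat p$ with

$$\max_kA_k(\widehat p)\le \mathrm{OPT}+\varepsilon V.\tag{1}$$

The kernels are accessible only through *products* $v\mapsto(K^1v,\dots,K^sv)$. We count products and no other arithmetic. The notation $\widetilde O$ hides powers of $\ln(nmsV/(\varepsilon\delta))$, where $\delta$ is the failure probability. The symbol $\lesssim$ hides absolute constants.

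### 2.1 Evaluating All Classifiers at Once

Fix $K=K(p)$ and write $K_{ij}=\langle\phi_i,\phi_j\rangle$. We store a classifier $f$ through its coefficients on the $\phi_i$. Linear combinations of classifiers are then free, while evaluating one classifier on the data takes one product. Approximate evaluation of many classifiers is much cheaper per classifier.

**Proposition 1.** *Let $\|f_1\|,\dots,\|f_m\|\le r$ and $\zeta\in(0,1]$. With probability $1-\delta$, all values $\langle\phi_i,f_k\rangle$ can be found to within $\zeta r$ using $O(m^{1/3}\zeta^{-4/3}\ln^2(2nm/\delta))$ products.*

Checking $m$ finished classifiers in this way requires $\zeta\approx\varepsilon/\sqrt V$, which already costs as much as our target bound. Training must therefore use only a few evaluations at that precision.

### 2.2 A Recursive Framework

For class $k$, let $(Sf)_i=y_i^k\langle\phi_i,f\rangle$. Applying $S^*$ is free, and

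$$\|Sf\|_\infty\le\|f\|,\qquad \|S^*\alpha\|\le\|\alpha\|_1.$$

Let $R=5V$ and $\mathcal X=\{x\in[0,C/R]^n:\|x\|_1\le1\}$. Let $h(x)=\sum_{i=0}^nx_i\ln x_i$, where $x_0=1-\|x\|_1$. Define $\Phi(c)=\max_{x\in\mathcal X}\{\langle c,x\rangle-h(x)\}$, with maximizer $x(c)$. We work with the family of smoothed SVM problems

$$z(b,c,\kappa)=\arg\min_zF(z),\qquad F(z)=\tfrac12\|z-b\|^2+\Phi(c-\kappa Sz).$$

**Proposition 2.** *The following hold.*

1. *If $z=z(b,c,\kappa)$, then $z=b+\kappa S^*x(c-\kappa Sz)$ and $\|b+\kappa S^*x(c)-z\|\le\kappa^2\|z\|$.*
2. *$\|z(b,c,\kappa)-z(b,c',\kappa)\|\le\frac12\|c-c'\|_\infty$, for every $\kappa$.*
3. *For $\omega\ge1$, the minimizer of $F(z)+\frac{\omega^2-1}2\|z-w\|^2$ is*
$$P(w)=w+\omega^{-1}z\big((b-w)/\omega,\ c-\kappa Sw,\ \kappa/\omega\big).$$

A proximal step is thus a problem of the same form with a smaller $\kappa$, and it tolerates coarser evaluations. Fix an absolute constant $\omega$ so large that

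$$J:=\lceil4\omega\ln(48\omega^3)\rceil\le\tfrac12\omega^{4/3},$$

and put $\theta=1/(24\omega^2)$.

---

**Algorithm 1** $\mathrm{Solve}(b,c,\kappa,r)$

All classes run in lockstep. Each has its own $b$ and $c$, while $\kappa$ and $r$ are common.

1. If $\kappa^2\le\theta$, return $b+\kappa S^*x(c)$.
2. Set $z_0=v_0=0$.
3. For $t=0,\dots,J-1$:
   - Set $r_t=(1-\frac1{4\omega})^tr$ and $w=(\omega z_t+v_t)/(\omega+1)$.
   - For all classes, compute $\widehat c$ with $\|\widehat c-(c-\kappa Sw)\|_\infty\le r_t/4$. Use one call to Proposition 1 with norm bound $3\omega r$.
   - Set $z_{t+1}=w+\omega^{-1}\mathrm{Solve}\big((b-w)/\omega,\widehat c,\kappa/\omega,3\omega^2r_t\big)$.
   - Set $v_{t+1}=z_t+\omega(z_{t+1}-z_t)$.
4. Return $z_J$.

---

### 2.3 Convergence Analysis

One level deeper in the recursion, there are $J$ times as many evaluations, and each is $\omega^{4/3}$ times cheaper. The top level therefore dominates the cost.

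**Proposition 3.** *Suppose $\|z(b,c,\kappa)\|\le r$ for every class and all evaluations succeed. Then Algorithm 1 returns each solution to within $\theta r$. It uses $O(m^{1/3}\kappa^{4/3})$ products, up to the logarithmic factor in Proposition 1.*

Let $\bar A_k(p)=\max_{\alpha\in R\mathcal X}L_k(p,\alpha)$. It equals $A_k(p)$ whenever it is less than $R/2$. Indeed, a maximizer cannot be improved by scaling it down, so its value is at least $\|\alpha\|_1/2$. The constraint $\|\alpha\|_1\le R$ is then inactive.

**Theorem 1.** *For any $p$, with probability $1-\delta$, $\widetilde O(m^{1/3}(V/\varepsilon^2)^{2/3})$ products yield vectors $\widehat\alpha^k\in R\mathcal X$ and numbers $\widehat A_k$ such that, for all $k$,*

$$L_k(p,\widehat\alpha^k)\ge\bar A_k(p)-\varepsilon V,\qquad|\widehat A_k-\bar A_k(p)|\le\varepsilon V.$$

**Corollary 1.** *With probability $1-\delta$, $\widetilde O(s\,m^{1/3}(V/\varepsilon^2)^{2/3})$ products yield $\widehat p$ satisfying (1), together with $\varepsilon V$-optimal dual solutions of all $m$ SVMs for $K(\widehat p)$.*

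## 3 A Matching Lower Bound

**Theorem 2.** *Let $V\ge18$, $\varepsilon\le1/4000$ and $C\in[1,\infty]$, and let $m$ exceed an absolute constant. Suppose a randomized algorithm achieves (1) with probability $2/3$ on every instance with $s=2$ and $n=\lceil V\rceil(m+m^8)$. Then its worst-case number of products is*

$$\Omega\left(\min\left\{\frac{m^{1/3}(V/\varepsilon^2)^{2/3}}{\ln m},\ \frac m{\ln^3m}\right\}\right).$$

Duplicating a kernel extends this to all $s\ge2$. We describe the construction for $C=\infty$ and $V/\varepsilon^2\le m/\ln^3m$; the other cases reduce to this one. Auxiliary symbols are reassigned from here on.

### 3.1 Data

Put $\beta=50\varepsilon$, $\gamma^2=18/V$ and $\tau=\beta\gamma$. For a large constant $c_0$ and then a small constant $c_*$, set

$$T=\left\lfloor\frac{c_*m^{1/3}\tau^{-4/3}}{\ln m}\right\rfloor,\quad N=2T,\quad r=\lceil c_0N\ln m\rceil,\quad\nu=\left\lfloor\frac m{\ln m}\right\rfloor.$$

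As $m\to\infty$, we have $r=o(\nu)$ and $1/r+(\ln m)/m=o(\tau^2)$.

There are $m$ *class instances* and $m^8$ *background instances*. Class $k$ has the $k$th class instance as its only positive example. Draw independent vectors $g_1,\dots,g_m,\xi_1,\dots,\xi_{m^8}$ from $\mathcal N(0,I_m)$.

Let $D$ be an $m\times m$ diagonal matrix with entries $\nu/i$ for $r\le i\le\nu$, and ones on the remaining coordinates. Let $\Pi$ project onto those remaining coordinates. Then $\sigma=\operatorname{tr}D/m$ lies in $[1,2]$.

In the *null case* the vectors are left as drawn. In the *planted case* we choose a class $k$ and a set $H$ of $m$ background instances uniformly. We then add $\tau\Pi g_k$ to each $\xi_i$ with $i\in H$.

### 3.2 Kernels

Let $W$ be an independent symmetric Gaussian matrix, with variance one off the diagonal and two on it. Set $\widetilde D=D+W/m$ and $\langle u,v\rangle_*=u^\top\widetilde Dv/m$. Give class instance $k$ the vector $\psi=\gamma g_k$, and background instance $i$ the vector $\psi=\xi_i$. Define

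$$K^1_{ij}=\frac{\langle\psi_i,\psi_j\rangle_*+\gamma^2}4,\qquad K^2_{ij}=\frac{\gamma^2}4\Big(1+(\sigma-\beta/2)\,\mathbf 1[i=j\text{ is a class instance}]\Big).$$

**Proposition 4.** *With probability $1-o(1)$, the kernels are valid and $\mathrm{OPT}\le V$. Moreover, every $\widehat p$ satisfying (1) has $\widehat p^1>1/2$ in the null case and $\widehat p^1<1/2$ in the planted case.*

### 3.3 What $T$ Products Reveal

The kernel $K^2$ is known. A product with $K^1$ reduces to one with $X^\top\widetilde DX$, where $X$ has the $g_k$ and $\xi_i$ as columns.

Fix the algorithm's random seed. By linearity, we may take its queries $q_1,\dots,q_T$ to be orthonormal. We reveal

$$x_t=Xq_t,\qquad y_t=\widetilde D\widetilde x_t,\qquad X^\top y_t,$$

where $\widetilde x_1,\widetilde x_2,\dots$ is the Gram–Schmidt basis of $x_1,x_2,\dots$. These vectors determine the requested products. Let $Y=\operatorname{span}(y_1,\dots,y_T)$, and let $P_Y$ be its orthogonal projector.

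The large entries of $D$ keep $Y$ away from the coordinates that carry the planted signal.

**Proposition 5.** *In the null case, with probability $1-o(1)$,*

$$\operatorname{tr}(\Pi P_Y)\lesssim(T\ln m)^{3/2}/\sqrt m.$$

**Proposition 6.** *If $c_*$ is small enough, every event $\mathcal E$ determined by the answers satisfies*

$$\Pr_{\rm planted}(\mathcal E)\ge\Pr_{\rm null}(\mathcal E)-\tfrac1{10}-o(1).$$

## 4 Conclusion and Future Work

For a fixed number of kernels and $m\ge V/\varepsilon^2$, worst-class ML-MKL takes $\widetilde\Theta(m^{1/3}(V/\varepsilon^2)^{2/3})$ kernel–vector products. Up to logarithms, a cost below one product per class is possible exactly when $m$ exceeds $V/\varepsilon^2$.

These are oracle bounds. The remaining arithmetic is at least linear in $m$, the constant $\omega$ is large, and the lower bound does not cover direct access to features or kernel entries. We leave open the optimal dependence on $s$ and the exact complexity when $m<V/\varepsilon^2$.

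## Supplement A: Proofs for Section 2

### Proof of Proposition 1

Scale so that $r=1$. Let the columns of $B\in\mathbb R^{n\times m}$ be the coefficient vectors, so that we must estimate $KB$. The matrix $G=B^\top KB$ has diagonal entries at most one, and multiplying by it takes one product.

Draw $v\sim\mathcal N(0,(G+I)^{-1})$. One product gives $z=KBv$ and $u=B^\top z+v=(G+I)v$. Then

$$\mathrm E[zu^\top]=KB,\qquad\operatorname{Var}u_k=G_{kk}+1\le2,\qquad\operatorname{Var}z_i\le1.$$

The last bound holds because $KB(G+I)^{-1}B^\top K\preceq K$. Each $z_iu_k$ is therefore subexponential with constant norm. By Bernstein's inequality, averaging $\ell=\Theta(\zeta^{-2}\ln(2nm/\delta))$ samples gives the required accuracy with probability $1-\delta/3$.

It remains to draw the samples. Put $t=\lceil m^{1/3}\ell^{2/3}\rceil$. If $2t\ge m$, compute $KB$ directly. Otherwise $\ell\le t<m$. Draw a Gaussian $m\times2t$ matrix $\Omega$ and form

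$$\widehat G=G\Omega(\Omega^\top G\Omega)^\dagger\Omega^\top G.$$

Corollary 10.9 of [14], applied to $G^{1/2}$, states that except with probability $6e^{-t}$,

$$\|G-\widehat G\|\lesssim\lambda_{t+1}(G)+t^{-1}\sum_{j>t}\lambda_j(G)\lesssim m/t.$$

Also $\widehat G\preceq G$. With $M=\widehat G+I$, the matrix $\Gamma=M^{-1/2}(G+I)M^{-1/2}$ thus has spectrum in $[1,1+O(m/t)]$.

Chebyshev approximation of $x^{-1/2}$ gives a polynomial $\pi$ of degree $O(\sqrt{m/t}\,\ln(2m/\delta))$ with $|x\pi(x)^2-1|\le\delta/(10m)$ on that interval. Use $v=M^{-1/2}\pi(\Gamma)g$ with $g$ standard Gaussian. By Pinsker's inequality, $\ell$ such samples are jointly within total variation $\delta/3$ of exact ones. The total cost is $O(t+\ell\sqrt{m/t}\,\ln(2m/\delta))$, as claimed. ∎

### Proof of Proposition 2

The function $h$ is 1-strongly convex in $\ell_1$, so

$$\|x(c)-x(c')\|_1^2\le\langle x(c)-x(c'),c-c'\rangle.\tag{2}$$

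In particular, $\|x(c)-x(c')\|_1\le\|c-c'\|_\infty$. This and the equation $\nabla F(z)=0$ give part 1.

For part 2, the two fixed-point equations give $\Delta z=\kappa S^*\Delta x$. By (2),

$$\|\Delta x\|_1^2\le\langle\Delta x,\Delta c-\kappa S\Delta z\rangle\le\|\Delta x\|_1\|\Delta c\|_\infty-\|\Delta z\|^2.$$

Hence $\|\Delta z\|^2\le\|\Delta c\|_\infty^2/4$. Part 3 follows by substituting $z=w+u/\omega$. ∎

### Proof of Proposition 3

We use induction on the recursion depth. The base case is Proposition 2(1).

Let $z_*$ minimize $F$, and define the Moreau envelope

$$M(w)=\min_z\Big\{\frac{F(z)-F(z_*)}{\omega^2-1}+\tfrac12\|z-w\|^2\Big\}.$$

It is 1-smooth and $\omega^{-2}$-strongly convex. It satisfies $M(z_*)=0$ and $\nabla M(w)=w-P(w)$. Define

$$E(z,v)=M(z)+\frac{\|v-z_*\|^2}{2\omega^2}.$$

*An exact step.* We recall the standard contraction. Write $a=1/\omega$, $g=\nabla M(w)$ and $\bar v=(1-a)v+aw$. Then $w=(1-a)z+a\bar v$, and an exact step gives $z^+=w-g$ and $v^+=\bar v-\omega g$. Smoothness and strong convexity give

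$$M(z^+)\le(1-a)M(z)+a\langle g,\bar v-z_*\rangle-\tfrac{a^3}2\|w-z_*\|^2-\tfrac12\|g\|^2.$$

Expanding the square gives

$$\tfrac{a^2}2\|v^+-z_*\|^2\le\tfrac{(1-a)a^2}2\|v-z_*\|^2+\tfrac{a^3}2\|w-z_*\|^2-a\langle g,\bar v-z_*\rangle+\tfrac12\|g\|^2.$$

Adding these, $E(z^+,v^+)\le(1-a)E(z,v)$.

*An inexact step.* An error $e$ in $z^+$ causes an error $\omega e$ in $v^+$. Since $\|\nabla M\|^2\le2M$, the function $\sqrt M$ is $2^{-1/2}$-Lipschitz. The error therefore changes $\sqrt E$ by at most $\|e\|$, and

$$\sqrt{E_{t+1}}\le\big(1-\tfrac1{2\omega}\big)\sqrt{E_t}+\|e_t\|.$$

We claim that $\sqrt{E_t}\le r_t$. This holds at $t=0$. If it holds at $t$, then $\|w-z_*\|\le2\omega r_t$. It follows that $\|w\|\le3\omega r$ and $\|P(w)-w\|\le2\omega r_t$.

The exact subproblem in Proposition 2(3) thus has a solution of norm at most $2\omega^2r_t$. By Proposition 2(2), using $\widehat c$ moves this solution by at most $r_t/8$. The radius passed to the recursive call is therefore valid, and that call errs by at most $3\omega^2\theta r_t=r_t/8$. So $\|e_t\|\le r_t/(4\omega)$, which proves the claim. Finally, $\|z_J-z_*\|\le2\omega r_J\le\theta r$.

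*Cost.* The ratio $r_t/r$ is bounded below by a constant. Outside the base case, each evaluation therefore has $1/\zeta=O(\kappa)$. In units of $m^{1/3}$ times the logarithmic factor, the cost satisfies

$$Q(\kappa)\le JQ(\kappa/\omega)+O(\kappa^{4/3}).$$

Since $J\le\omega^{4/3}/2$, we get $Q(\kappa)=O(\kappa^{4/3})$. ∎

### Proof of Theorem 1

Set

$$\mu=\frac{\varepsilon}{5(4+\ln(n+1))},\qquad c=\frac{\mathbf 1}\mu,\qquad\kappa^2=\frac R\mu,\qquad r_j=\frac{2^{1-j}}{\sqrt\mu}.$$

Since $\Phi\ge0$ and $\Phi(c)\le2/\mu$, we have $\|z(0,c,\kappa)\|\le r_0$.

Starting from $z_0=0$ and $c_0=c$, we maintain $z_j$ and $c_j$ such that, for some unknown vector $e_j$,

$$c_j=c+e_j-\kappa Sz_j,\qquad\|e_j\|_\infty\le1-2^{-j},\qquad\|z(0,c+e_j,\kappa)-z_j\|\le r_j.$$

By Proposition 2(3) with $\omega=1$, the last difference equals $z(-z_j,c_j,\kappa)$. Compute $d=\mathrm{Solve}(-z_j,c_j,\kappa,r_j)$, so that $\|d\|\le2r_j$. Put $z_{j+1}=z_j+d$. Obtain $c_{j+1}$ by subtracting from $c_j$ an estimate of $\kappa Sd$ with error at most $2^{-j-1}$.

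This error is at most $r_j/4$. By Proposition 2(2), the new distance is at most $\theta r_j+r_j/8\le r_{j+1}$, so the invariant is preserved. The evaluation has $1/\zeta=O(\sqrt R/\mu)$. Each round therefore costs $\widetilde O(m^{1/3}(V/\varepsilon^2)^{2/3})$ products.

Stop after logarithmically many rounds, once $(1+R)\kappa r_j\le\mu$, and return $\widehat\alpha=Rx(c_j)$.

Let $z^\circ=z(0,c+e_j,\kappa)$ and $\alpha^\circ=Rx(c+e_j-\kappa Sz^\circ)$. The fixed-point equation says that $\alpha^\circ$ maximizes

$$L_k(p,\alpha)+\mu\langle e_j,\alpha\rangle-\mu Rh(\alpha/R)$$

over $R\mathcal X$. Hence $L_k(p,\alpha^\circ)\ge\bar A_k(p)-\mu R(2+\ln(n+1))$. By (2), $\|\widehat\alpha-\alpha^\circ\|_1\le R\kappa r_j$. Since $L_k$ is $(1+R)$-Lipschitz in $\ell_1$ on $R\mathcal X$, passing to $\widehat\alpha$ loses at most another $\mu R$.

In particular $L_k(p,\widehat\alpha)\ge-V$, so $\|S^*\widehat\alpha\|^2\le4R$. One more evaluation gives $SS^*\widehat\alpha$ to within $\mu$, and hence $L_k(p,\widehat\alpha)$ to within $\mu R$. Call this estimate $\widehat A_k$. The errors sum to at most $\mu R(4+\ln(n+1))=\varepsilon V$.

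There are polynomially many evaluations, so a union bound affects only logarithmic factors. ∎

### Proof of Corollary 1

Apply the center-of-gravity method to the convex function $\bar A=\max_k\bar A_k$, whose values on $\mathcal P$ lie in $[0,R]$.

At each centroid $p_t$, use Theorem 1 with error $\eta=\varepsilon V/6$, and let $j$ maximize $\widehat A_j$. One product gives the affine function $\ell_t=L_j(\cdot,\widehat\alpha^j)$. It satisfies $\ell_t\le\bar A$ and $\ell_t(p_t)\ge\bar A(p_t)-3\eta$. If $\ell_t$ is constant, then $p_t$ is $3\eta$-optimal and we stop. Otherwise discard the points where $\ell_t>\ell_t(p_t)$.

By Grünbaum's inequality, each cut removes at least a $1/e$ fraction of the remaining volume. Let $p_*$ minimize $\bar A$. After $O(s\ln(R/\eta))$ steps, some point of $p_*+(\eta/R)(\mathcal P-p_*)$ has been discarded. The centroid at that step is $4\eta$-optimal.

Return the centroid $\widehat p$ with the smallest estimated value. Then

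$$\bar A(\widehat p)\le\mathrm{OPT}+6\eta\le2V<R/2.$$

So $A_k(\widehat p)=\bar A_k(\widehat p)$ for all $k$, and both claims follow. ∎

## Supplement B: Proofs for Section 3

With probability $1-o(1)$, both $W$ and $[g_1,\dots,g_m]$ have operator norm at most $3\sqrt m$. We use these bounds without further mention.

### Proof of Proposition 4

We have $\|\widetilde D\|_F\lesssim\sqrt m+\nu/\sqrt r$ and $\|\widetilde D\|\lesssim\nu/r$. Apply Bernstein's inequality for Gaussian quadratic forms, with a union bound. Before planting, all inner products $\langle\cdot,\cdot\rangle_*$ between columns of $X$ are within

$$O\big(\sqrt{(\ln m)/m}+r^{-1/2}\big)=o(\tau)$$

of $\sigma$ for equal columns, and of zero for distinct ones. Also, $\langle\Pi g_k,g_k\rangle_*$ and $\|\Pi g_k\|_*^2$ are $1+o(1)$. Since $\widetilde D\succ0$, the kernels are valid in both cases.

Write $p$ for the weight of $K^1$. Put

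$$\sigma_p=\sigma-(1-p)\beta/2,\qquad a(p)=\frac{\gamma^2}4\max_kA_k(p).$$

*Upper bounds.* Work with the kernels $4K^a$, and let $e_0$ be the unit vector carrying the constant feature $\gamma$. For $4K^1$, the classifier $(2g_k/\sigma-e_0)/\gamma$ has functional margin at least $1-o(\beta)$ on class $k$. The analogous classifier for $4K^2$ has functional margin one. Weak duality gives

$$a(0)\le\tfrac12+\tfrac2{\sigma_0},\qquad\text{and, in the null case,}\qquad a(1)\le\tfrac12+\tfrac2\sigma+o(\beta).$$

The first inequality implies $\mathrm{OPT}\le18/\gamma^2=V$.

*Lower bounds.* Let $u=2/\sigma_p\in[1,4]$ and $v=u+1$. Put dual weight $4u/\gamma^2$ on class instance $k$, and spread weight $4v/\gamma^2$ evenly over $H$. In the null case, use any fixed $k$ and $H$. With $\bar\xi$ the mean vector over $H$, this gives

$$a(p)\ge\frac12+\frac2{\sigma_p}+puv\frac{\langle g_k,\bar\xi\rangle_*}\gamma-\frac{pv^2\|\bar\xi\|_*^2}{2\gamma^2}-o(\beta).$$

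In the null case, $\|\bar\xi\|_*^2=O(1/m)$ and both terms containing $\bar\xi$ are $o(\beta)$. Thus $a(p)\ge a(1)+\beta/9$ for $p\le1/2$.

In the planted case, $\langle g_k,\bar\xi\rangle_*=(1+o(1))\tau$ and $\|\bar\xi\|_*^2\le3\tau^2$. Since $2/\sigma_0-2/\sigma_p\le p\beta u^2/2$ and $\beta\le1/80$,

$$a(p)-a(0)\ge p\beta\big(uv-\tfrac12u^2-\tfrac32\beta v^2\big)-o(\beta)\ge p\beta-o(\beta).$$

The tolerance in (1), in these units, is $4.5\varepsilon<\beta/9$. This proves both claims. ∎

### A polynomial inequality

**Lemma 1.** *Let $f$ be a real polynomial of degree at most $2N$ with $f\ge1$ on $\mathbb R$. For $2\le b\le\Lambda/8$,*

$$\ln f(1)\lesssim\sqrt b\int_b^\Lambda\frac{\ln f(x)}{x^{3/2}}\,dx+N\sqrt{b/\Lambda}.$$

*Proof.* For $1<u<v$, apply the Poisson–Jensen inequality [21] on the complement of $[u,v]$:

$$\ln f(1)\le\int_u^v\frac{\sqrt{(u-1)(v-1)}\,\ln f(x)}{\pi(x-1)\sqrt{(x-u)(v-x)}}\,dx+2N\operatorname{arccosh}\Big(1+\frac{2(u-1)}{v-u}\Big).$$

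Average over $u\in[b,2b]$ and $v\in[\Lambda/2,\Lambda]$. The average of $\mathbf 1_{u<x}(x-u)^{-1/2}$ is $O(x^{-1/2})$. The average of $\mathbf 1_{v>x}(v-x)^{-1/2}$ is $O(\Lambda^{-1/2})$. Since $\ln f\ge0$ and $\operatorname{arccosh}(1+t)\le\sqrt{2t}$, the claim follows. ∎

### Proof of Proposition 5

**Step 1: a discrete description of the run.** List the vectors as $x_1,y_1,\dots,x_T,y_T$. Let $S_j$ be the span of the first $j$, and let $u_1^\circ,\dots,u_N^\circ$ be their Gram–Schmidt basis. Put $a_{2t-1}=0$ and $a_{2t}=m\widetilde x_t$. Each $a_j$ lies in $S_{j-1}$ and is known before step $j$.

Given adaptive linear observations of a Gaussian matrix, its unobserved part keeps its original law. Consider $Xq_t$ when $j=2t-1$, and $W\widetilde x_t$ when $j=2t$. Given the past, its component in $S_{j-1}^\perp$ is therefore standard Gaussian in that space. Add to this component an independent standard Gaussian in $S_{j-1}$, and call the sum $\eta_j$. Given the past, $\eta_j\sim\mathcal N(0,I_m)$.

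The vector $h_j=\eta_j+Da_j$ lies in $S_j$. Its component $\langle h_j,u_j^\circ\rangle$ is the norm of a shifted standard Gaussian in dimension at least $m/2$. So with probability $1-o(1)$, for all $j$,

$$\|h_j\|\le2m^2,\qquad\langle h_j,u_j^\circ\rangle\ge1.\tag{3}$$

Call the multiples of $m^{-4}$ in $[-m^3,m^3]$ the *grid*. We construct $u_j\in S_j$ with $\|u_j-u_j^\circ\|\le m^{-3}$. Inductively, $U=[u_1,\dots,u_{j-1}]$ spans $S_{j-1}$ and has singular values in $[1/2,2]$. Write

$$a_j=U\varphi,\qquad h_j=U\psi+\chi u_j^\circ.$$

Round the coefficients to grid values $\varphi',\psi',\chi'$ with $\chi'\ge1$, and set

$$u_j=\frac{h_j-U\psi'}{\chi'},\qquad\Omega_j=h_j-DU\varphi'=\eta_j+DU(\varphi-\varphi').$$

Then $\|u_j-u_j^\circ\|\le3\sqrt N\,m^{-4}\le m^{-3}$. If (3) ever fails, we fill the later columns of $\Omega$ with fresh Gaussians.

Each shift $\Omega_j-\eta_j$ is determined before $\eta_j$ is drawn, and has norm $O(m^{-5/2})$. By the chain rule for relative entropy, $\Omega$ is within total variation $o(1)$ of a standard Gaussian $m\times N$ matrix. On the event (3), the full matrix $U=[u_1,\dots,u_N]$ satisfies

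$$\Omega=UM_0+DUM_1.\tag{4}$$

Here $M_0$ and $M_1$ have grid entries, $M_0$ is upper triangular with diagonal at least one, and $M_1$ is strictly upper triangular.

**Step 2: reduction to fixed coefficients.** For $1\le\rho\le N$ and a small constant $c_1\le1/8$, put

$$b=\frac{c_1\rho^2\nu}{N^2r},\qquad\lambda_\rho=\frac{\sqrt{c_1}\,b\,\nu}{2m}.$$

We claim that, with probability $1-o(1)$, every $m\times\rho$ matrix $Z$ with columns in $S_N$ satisfies

$$Z^\top\Pi Z=I\quad\Longrightarrow\quad\|DZ\|_F^2\ge\lambda_\rho\rho.\tag{5}$$

This is immediate if $\lambda_\rho\le1$. Otherwise $2\le b\le\nu/(8r)$ and $m\rho\ge Nr$.

Suppose $Z=UE$ violates (5). Then $\|E\|\le2\|DZ\|_F\le2m$. After rounding $E$ to the grid, the matrix $Z=UE$ still satisfies

$$Z^\top\Pi Z\succeq I/2,\qquad\|DZ\|_F^2\le2\lambda_\rho\rho.\tag{6}$$

Let $M(x)=M_0+xM_1$. By (4), row $i$ of $Z$ is row $i$ of $\Omega$ multiplied by $M(D_{ii})^{-1}E$.

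There are $\exp(O(N^2\ln m))$ choices of $(\rho,M_0,M_1,E)$. For large $c_0$, it therefore suffices to show that (6) has probability at most $e^{-Nr}$ for each fixed choice, when $\Omega$ is standard Gaussian.

**Step 3: the determinant.** For a fixed choice, the rows $Z_i$ are independent centered Gaussians with covariance $\Sigma(D_{ii})$, where $\Sigma(x)=E^\top(M(x)M(x)^\top)^{-1}E$. Since $\det M(x)=\det M_0$,

$$f(x):=\det(I+m\Sigma(x))=\frac{\det\big(M(x)M(x)^\top+mEE^\top\big)}{(\det M_0)^2}.$$

This is a polynomial of degree at most $2N$, and $f\ge1$ on $\mathbb R$. On $[1,\nu/r]$, the function $\ln f$ is $O(N\ln m)$ and has at most $2N$ monotone pieces. Its total variation there is at most $Nr$ if $c_0$ is large.

*Case 1: $\ln f(1)\le\rho/40$.* Then $m\Sigma(1)$ has $\rho'\ge\rho/2$ eigenvalues at most $1/16$. On their eigenspace, the first condition in (6) forces a $\chi^2$ variable with at most $m\rho'$ degrees of freedom to be at least $8m\rho'$. This has probability at most $e^{-2m\rho'}\le e^{-Nr}$.

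*Case 2: $\ln f(1)>\rho/40$.* Let $\theta_i=\sqrt{r/i}\le1$, and take all sums over $r\le i\le\nu/b$. Apply Lemma 1 with $\Lambda=\nu/r$ and substitute $x=\nu/t$. Replacing the integral by a sum costs at most the total variation of $\ln f$. Since $\sqrt{b/(\nu r)}=\sqrt{c_1}\,\rho/(Nr)$, we obtain

$$\frac\rho{40}\lesssim\frac{\sqrt{c_1}\,\rho}{Nr}\Big(\sum_i\theta_i\ln f(\nu/i)+2Nr\Big).$$

For small $c_1$, the sum is therefore at least $3Nr$. Using $1+\theta t\ge(1+t)^\theta$,

$$\mathrm E\exp\Big(-\frac m2\sum_i\theta_i\|Z_i\|^2\Big)=\prod_i\det\big(I+\theta_im\Sigma(\nu/i)\big)^{-1/2}\le e^{-3Nr/2}.$$

On the other hand, $\theta_i/D_{ii}^2\le\sqrt{r/\nu}\,b^{-3/2}$. The second condition in (6) thus implies

$$m\sum_i\theta_i\|Z_i\|^2\le2m\lambda_\rho\rho\sqrt{r/\nu}\,b^{-3/2}=Nr.$$

By Markov's inequality, this has probability at most $e^{-Nr}$. This proves (5).

**Step 4: summing over directions.** Let the columns of $O$ be an orthonormal basis of $Y$. The columns of $Z_0=\widetilde D^{-1}O$ lie in $S_N$. Since $D\succeq I$ and $\|\widetilde D-D\|\le3/\sqrt m$,

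$$\|Z_0\|\le\|DZ_0\|\le2,\qquad\|\Pi O-\Pi Z_0\|_F\le6\sqrt{T/m}.$$

Let $s_\rho$ be the $\rho$th singular value of $\Pi Z_0$. If $s_\rho>0$, multiply $Z_0$ by the first $\rho$ right singular vectors, each divided by its singular value. Applying (5) to the result gives $s_\rho^2\le4/\lambda_\rho$. Also $s_\rho\le2$. Hence

$$\operatorname{tr}(\Pi P_Y)\lesssim\frac Tm+\sum_{\rho\ge1}\min\Big\{1,\frac{mN^2r}{\nu^2\rho^2}\Big\}\lesssim\frac{N\sqrt{mr}}\nu\lesssim\frac{(T\ln m)^{3/2}}{\sqrt m}.\qquad∎$$

### Proof of Proposition 6

Condition on $W$, on all the $g_j$, and on $k$. Put $w=\Pi g_k$, so that $\|w\|^2\le9m$. Planting shifts the background matrix $\Xi$ by $\Delta_H=\tau w\mathbf 1_H^\top$.

The answers are determined by $2T$ adaptive multiplications of $\Xi$, alternately from the right and from the left. After $j$ of them, let $Q_j$ and $Y_j$ be the right and left query spaces. The observed part of $\Xi$ is

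$$\mathcal O_j\Xi=\Xi-P_{Y_j}^\perp\Xi P_{Q_j}^\perp.$$

The projector $\mathcal O_j$ is determined before the $j$th answer. Let $j(H)$ be the last index at which

$$\tau^2\|P_{Y_j}w\|^2\le1\qquad\text{and}\qquad\|P_{Q_j}\mathbf 1_H\|^2\le m^{-2}.\tag{7}$$

Both quantities are nondecreasing in $j$. The likelihood ratio of the answers up to $j(H)$ is

$$\Lambda_H=\exp\Big(\langle\mathcal O_{j(H)}\Delta_H,\Xi\rangle-\tfrac12\|\mathcal O_{j(H)}\Delta_H\|_F^2\Big).$$

Writing $\mathrm E_0$ for expectation in the null case, we have $\mathrm E_0\Lambda_H=1$.

For two sets $H,H'$, let $j=\min(j(H),j(H'))$. Then $\Lambda_H\Lambda_{H'}\exp(-\langle\mathcal O_j\Delta_H,\Delta_{H'}\rangle)$ is the final value of a Gaussian exponential martingale, so it has mean one. Put $I=|H\cap H'|$. By (7),

$$\langle\mathcal O_j\Delta_H,\Delta_{H'}\rangle=\tau^2\|P_{Y_j}w\|^2I+\tau^2\|P_{Y_j}^\perp w\|^2\langle P_{Q_j}\mathbf 1_H,P_{Q_j}\mathbf 1_{H'}\rangle\le I+\frac9m.$$

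Therefore $\mathrm E_0[\Lambda_H\Lambda_{H'}]\le e^{I+9/m}$.

For independent uniform sets, $\Pr(I\ge i)\le m^{-6i}$. It follows that $\bar\Lambda=\mathrm E_H\Lambda_H$ has mean one and variance $o(1)$.

Let $Q=Q_{2T}$, which has dimension at most $T$. By Cauchy–Schwarz,

$$\mathrm E_0\mathrm E_H\big[\Lambda_H\|P_Q\mathbf 1_H\|^2\big]\le\sqrt T\,\mathrm E_0\big\|\mathrm E_H\Lambda_H\mathbf 1_H\mathbf 1_H^\top\big\|_F\le\sqrt T\,\big(\mathrm E\,I^2e^{I+9/m}\big)^{1/2}\lesssim m^{-5/2}.$$

Let $\mathcal G_k$ be the event $\tau^2\|P_Y\Pi g_k\|^2\le1$. Keeping only the runs with $j(H)=2T$, we get

$$\Pr_{{\rm planted},k}(\mathcal E)\ge\mathrm E_0\big[\bar\Lambda\mathbf 1_{\mathcal E\cap\mathcal G_k}\big]-m^2\,\mathrm E_0\mathrm E_H\big[\Lambda_H\|P_Q\mathbf 1_H\|^2\big]\ge\Pr_{\rm null}(\mathcal E\cap\mathcal G_k)-o(1).$$

Now remove the conditioning. By Proposition 5, with null probability $1-o(1)$,

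$$\frac{\tau^2}m\sum_k\|P_Y\Pi g_k\|^2\le9\tau^2\operatorname{tr}(\Pi P_Y)\lesssim c_*^{3/2}.$$

For small $c_*$, the event $\mathcal G_k$ then fails for at most a tenth of the classes. Averaging over $k$ completes the proof. ∎

### Proof of Theorem 2

Suppose an algorithm uses at most $T$ products, and let $\mathcal E$ be the event $\widehat p^1>1/2$. By Proposition 4, its null probability is at least $2/3-o(1)$, and its planted probability is at most $1/3+o(1)$. This contradicts Proposition 6, averaged over the seed. Since $\tau^{-2}=\Theta(V/\varepsilon^2)$, the first term of the bound follows.

If $V/\varepsilon^2>m/\ln^3m$, choose $V'\in[18,V]$ and $\varepsilon'\in[\varepsilon,1/4000]$ with $V'/\varepsilon'^2=m/\ln^3m$. Use the instance for $(V',\varepsilon')$, with both kernels multiplied by $V'/V$. This multiplies all hard-margin objectives by $V/V'$ and gives the second term.

Finally, repeat every instance $\lceil V\rceil$ times. A product with the enlarged kernels takes one original product, and the box $[0,C]$ becomes $[0,\lceil V\rceil C]$ in the original variables. The dual vectors used in Proposition 4 have entries at most $V$, so they remain feasible for every $C\ge1$. The upper bounds in that proof also remain valid, because a box constraint can only decrease $A_k$. ∎

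## References

[1] S. Bucak, R. Jin, and A. Jain, "Multi-label multiple kernel learning by stochastic approximation: Application to visual object recognition," in *NIPS*, 2010.

[2] G. Lanckriet, N. Cristianini, P. Bartlett, L. El Ghaoui, and M. Jordan, "Learning the kernel matrix with semidefinite programming," *JMLR*, 2004.

[3] A. Rakotomamonjy, F. Bach, S. Canu, and Y. Grandvalet, "SimpleMKL," *JMLR*, 2008.

[4] L. Tang, J. Chen, and J. Ye, "On multiple kernel learning with multiple labels," in *IJCAI*, 2009.

[5] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "Thinking inside the ball: Near-optimal minimization of the maximal loss," in *COLT*, 2021.

[6] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions," in *SODA*, 2024.

[7] I. Karmarkar, L. O'Carroll, and A. Sidford, "Solving matrix games with near-optimal matvec complexity," arXiv:2601.02347, 2026.

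[8] G. Kornowski and O. Shamir, "The oracle complexity of simplex-based matrix games," in *COLT*, 2025.

[9] M.-F. Balcan, A. Blum, and S. Vempala, "Kernels as features: On kernels, margins, and low-dimensional mappings," *Machine Learning*, 2006.

[10] R. Baston and Y. Nakatsukasa, "Stochastic diagonal estimation: Probabilistic bounds and an improved algorithm," arXiv:2201.10684, 2022.

[11] E. Epperly, "Make the most of what you have: Resource-efficient randomized algorithms for matrix computations," arXiv:2512.15929, 2025.

[12] E. Chow and Y. Saad, "Preconditioned Krylov subspace methods for sampling multivariate Gaussian distributions," *SIAM J. Sci. Comput.*, 2014.

[13] Z. Frangella, J. Tropp, and M. Udell, "Randomized Nyström preconditioning," *SIAM J. Matrix Anal. Appl.*, 2023.

[14] N. Halko, P.-G. Martinsson, and J. Tropp, "Finding structure with randomness," *SIAM Review*, 2011.

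[15] Y. Nesterov, "Smooth minimization of non-smooth functions," *Mathematical Programming*, 2005.

[16] O. Güler, "New proximal point algorithms for convex minimization," *SIAM J. Optim.*, 1992.

[17] D. Spielman and S.-H. Teng, "Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems," *SIAM J. Matrix Anal. Appl.*, 2014.

[18] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," in *STOC*, 2018.

[19] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, "Query lower bounds for log-concave sampling," *J. ACM*, 2024.

[20] M. Dereziński, E. Epperly, and R. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

[21] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
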